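# The KV Cache Budget Sets the Optimal Black-Box Decoding Latency of Convex Looped Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipelined self-speculative decoders such as LoopSpec accelerate a Looped Transformer by drafting tokens from early recurrent states. Their cost is controlled by an envelope $\varphi(r)$ on the average total variation distance between the depth-$r$ prediction and the target. We ask how far this cost can be reduced when a batched call may evaluate the shared block on arbitrary hidden states. We answer the question for blocks that take a gradient step on a smooth convex energy, with depth, Lipschitz constants and state displacement at most $M$. The answer depends on the number $K$ of depths at which the model keeps a KV cache. Up to a universal constant factor and an additive $O(\log M)$, the worst-case number of batched calls per token for lossless decoding is

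$$\sqrt{\log M}\,\Bigg(\sum_r\frac{\varphi(r)}{\sqrt{r+1}}+\sqrt{\sum_r\varphi(r)\min\{1,K\varphi(r)\}}\Bigg).$$

The upper bound uses polynomial batch width. The lower bound covers every black-box decoder and uses depth-conditioned blocks with polynomially large vocabulary and dimension. For $\varphi(r)=r^{-2/3}$ and $R$ loops, LoopSpec's guarantee is $O(R^{9/19})$, and decoders that only advance the recurrence need $\Theta(R^{1/3})$. Up to logarithms, the optimum is $\min\{K^{1/4},R^{1/6}\}$.

## 1 Introduction

A Looped Transformer produces each token by applying one block $R$ times (Dehghani et al., 2019; Geiping et al., 2025). Since the weights are shared, states at different depths can be processed in one batched call. LoopSpec (Cho et al., 2026) uses this to start the next token from an early prediction while the current token is still running. If the depth-$r$ prediction is within $\beta r^{-\alpha}$ of the target in average total variation (TV), its two optimized proposal depths give $O(R^{1/(\alpha^2+\alpha+1)})$ calls per token.

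More proposal depths reduce this cost to the order of the area $A=\sum_r\varphi(r)$ under the TV envelope. However, a decoder can guess more than tokens. It can also guess the *hidden states* at all depths and correct them together. A limit on pipelined decoding must account for such decoders.

We determine this limit for blocks that descend a convex energy. It depends on a feature that Cho et al. treat as an implementation matter, namely that each depth has its own KV cache. Every cached depth lets one position pass an unfinished computation to the next. A rare token that settles late can therefore be the end of a long computation spread over the easy tokens before it. The TV envelope does not see this computation, but every decoder has to pay for it.

Our contributions are as follows. All are worst-case bounds on batched calls under the assumptions of Section 3.

- We give a lossless decoder, **LoopRelax**, that attains the bound in the abstract for every non-increasing envelope and every placement of $K$ caches (Theorem 1).
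- We construct models on which every black-box decoder needs a constant fraction of that many calls, provided the bound exceeds a constant multiple of $\log M$ (Theorem 2).
- We show that decoders that only advance the recurrence need $\Theta(A)$ calls per token for every $K$ (Proposition 3). The benefit of a small cache budget thus appears only when hidden states are guessed.

## 2 Related Work

**Speculative Decoding.** Leviathan et al. (2023) and Chen et al. (2023) introduced lossless drafting by rejection sampling. Pankratov and Alistarh (2025) bound the speed of deterministic draft trees in terms of verifier capacity and entropy. Their unit of cost is a complete target pass, whereas ours is one application of the shared block.

**Looped Transformers.** SPEED (Hooper et al., 2023) and LoopSpec pipeline drafts through shared layers. LoopFill (Zhu et al., 2026) and LoopSkim (Xiao and Li, 2026) admit several drafts per step. LoopSkim also checks and replaces drafts at doubling depths, and we borrow that schedule. LoopFold (Song et al., 2026) trains a model to evaluate provisional states at several depths in one batch and then correct them. Bae et al. (2025) study models that share the first loop's cache. We know of no earlier bound relating the cache budget to the number of serial calls.

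**Parallel Evaluation of Recurrences.** Solving for a whole trajectory at once is classical (Lions et al., 2001). Gonzalez et al. (2025) analyze Newton-type methods, which use Jacobians, and Araújo et al. (2026) apply multigrid in time to gradient descent. Our inner iteration adapts the accelerated splitting method of Chen and Wei (2023). Its square-root gain on one trajectory comes from Nesterov acceleration and serves here as a tool. Our subject is the interaction of many trajectories through the cache. The lower bound uses the hidden-direction method of parallel convex optimization (Nemirovski, 1994; Woodworth et al., 2018). It also uses the familiar device of rotating a vector by many small projections (see Kopecká and Paszkiewicz, 2017).

## 3 Preliminaries

### 3.1 Looped Transformers with a Cache Budget

A model has pre-layers $\mathcal P$, a block $\mathcal B$, a readout $\mathcal C$, and a set of *cached depths* $\mathcal K\subseteq\{0,\dots,R-1\}$ containing $0$. Let $\kappa(r)$ be the largest cached depth not exceeding $r$. The states of position $i$ lie in a Euclidean space and satisfy

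$$h_i^0=\mathcal P(x_{\le i}),\qquad h_i^{r+1}=\mathcal B_r\big(h_i^r\,\big|\,h_{<i}^{\kappa(r)}\big),\qquad p_r(\cdot\mid x_{\le i})=\mathcal C(h_i^r).$$

The target draws $x_{i+1}\sim p_R(\cdot\mid x_{\le i})$. The subscript $r$ allows a depth embedding. LoopSpec's models cache every depth, while sharing the first loop's cache corresponds to $\mathcal K=\{0\}$. The prompt occupies positions $i\le0$ and is prefilled, $x_1$ is given, and the task is to generate $x_2,\dots,x_{n+1}$.

Fix $1\le K\le R$ and $M\ge\max\{R,64\}$, and write $\lambda=\ln M$. Fix a non-increasing $\varphi:\{0,\dots,R\}\to[0,1]$ with $\varphi(0)=1$ and $\varphi(R)=0$. A model with its prompt is *admissible* if the following hold.

- **(A1) Convexity.** For every $r$ and context $c$, we have $\mathcal B_r(h\mid c)=h-\nabla f_{r,c}(h)$, where $f_{r,c}$ is convex with 1-Lipschitz gradient.
- **(A2) Regularity.** The block is $M$-Lipschitz in $c$ for the norm $\max_j\|c_j\|$. The readout is $M$-Lipschitz into TV. Every prefix satisfies $\|h_i^r-h_i^0\|\le M$.
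- **(A3) Cache budget.** $|\mathcal K|\le K$.
- **(A4) Envelope.** For each $r$, $\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{TV}\big(p_r(\cdot\mid x_{\le i}),p_R(\cdot\mid x_{\le i})\big)\le\varphi(r)$ under the target.

Assumption (A4) is that of Cho et al., with a general envelope and a uniformly chosen position. Assumption (A1) idealizes the view of looping as iterative optimization. It places no convexity requirement on the dependence on the context.

### 3.2 Lossless Black-Box Decoders

A decoder knows $\mathcal P$, $\mathcal C$, $\mathcal K$ and the parameters. It accesses the block through *calls*, each evaluating $\mathcal B_r(h\mid c)$ on at most $W$ arbitrary triples $(r,h,c)$. Only calls are counted, as in LoopSpec's analysis. A decoder is *lossless* if its output has exactly the target law.

A decoder is *forward* if every query advances a prefix $X$ of its choice by one depth. The queried state is $\mathcal P(X)$ at depth $0$, and at depth $r\ge1$ it is the output for $X$ at depth $r-1$ from an earlier call. LoopSpec is forward, and remains so with any number of proposals, any gate and any verification rule.

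To *update* a token $x\sim q$ to a distribution $p$, keep it with probability $\min\{1,p(x)/q(x)\}$, and otherwise replace it by a draw from the normalized $[p-q]_+$. The result has law $p$, and a replacement occurs with probability $\mathrm{TV}(p,q)$ (Leviathan et al., 2023).

With sums over $0\le r<R$, define

$$A=\sum_r\varphi(r),\quad H=\sum_r\frac{\varphi(r)}{\sqrt{r+1}},\quad A_K=\sum_r\varphi(r)\min\{1,K\varphi(r)\},\quad \Psi_K=H+\sqrt{A_K}.$$

## 4 LoopRelax: Speculating on Tokens and Hidden States

### 4.1 Observation: Caches Relay Computation Across Positions

We begin with the intuition for $A_K$, ignoring logarithms. A convex block can hide about $\sqrt D$ serial dependencies in $D$ steps before the signal carrying them decays. At a cached depth, the next position can read that signal and restore its size. Splitting $D$ steps among $J$ positions then hides $J\sqrt{D/J}=\sqrt{JD}$ dependencies.

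Suppose a fraction $\varphi$ of tokens settle at depth $D$. The caches limit $J$ to $K$, and the spacing of these tokens limits $J$ to $1/\varphi$. The cost per token is therefore $\sqrt{D\varphi\min\{1,K\varphi\}}$, which has the form of $\sqrt{A_K}$. LoopRelax has one solver for each of these two limits.

### 4.2 Token Pipeline

The decoder keeps one chain of branches. The *age* of a branch is the number of calls since its creation. Every branch runs the ordinary recurrence, one depth per call, and *finishes* at age $R$ with exact states.

Let $r_j=\min\{2^j,R\}$ for $0\le j\le\lceil\log_2R\rceil$. The solvers below give a distribution within TV distance $1/R$ of $p_{r_j}$ by age $L+b_j$. Here $L\ge1$ and $b_j\ge0$ are fixed integers. The ordinary recurrence lets us take $b_j\le r_j$.

Put $a_j=\min\{R,\,L+\min_{j'\ge j}b_{j'}\}$. Let $q_j$ be the estimate attaining the inner minimum, or $p_R$ if $a_j=R$. Each branch proceeds as follows.

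1. **Drafting.** At age $a_0$, draw a token from $q_0$ and create a child.
2. **Revision.** At each age $a_j$ with $j\ge1$, update the token to $q_j$.
3. **Verification.** At age $R$, update the token to the exact $p_R$ and commit it.

Every replacement prunes the descendants and creates a new child. A branch is thus at least $L$ calls younger than each unfinished ancestor.

### 4.3 Relaxation Across Depths

A *relaxation* on a depth window $[a,b]$ has a parameter $\tau\in[1/M,1/4]$ and takes as input estimates $\hat h_i^r$ for $r\le a$. Each participating position stores vectors $z_r,\bar z_r$ for $a\le r\le b$, initially equal to $h_i^0$. One call computes

$$y_r=(1-\tau)\bar z_r+\tau z_r,\qquad g_r=y_r-\mathcal B_r(y_r\mid\hat c_r)$$

at all depths $a\le r<b$. In the context $\hat c_r$, an earlier participating position supplies its input estimate if $\kappa(r)\le a$, and its current $z_{\kappa(r)}$ otherwise. All other earlier positions supply exact states. Starting from $u_a=\hat h_i^a$, a sweep that needs no calls then sets

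$$z_r^+=\frac{u_r+\tau z_r}{1+\tau},\qquad \bar z_r^+=(1-\tau)\bar z_r+\tau z_r^+,\qquad u_{r+1}=z_r^+-g_r. \tag{1}$$

The estimate of $h_i^r$ is $z_r$.

**Staggered Solver.** All unfinished branches share one relaxation on $[0,R]$, and each joins when it is created. We take $\tau=\sqrt{\lambda/A_K}$ and $L=\lceil20\lambda/\tau\rceil+1$. If this $\tau$ exceeds $1/4$, we omit the solver and set $L=1$.

**Cache-Limited Solver.** For each $j$, a new branch starts a private computation for itself and its unfinished ancestors. This computation treats the windows $[0,r_0],[r_0,r_1],\dots,[r_{j-1},r_j]$ in turn, with all these positions starting each window together. Lemma 7 gives the parameters.

There are at most $R$ unfinished branches, so the total batch width is $O(R^3\log 2R)$.

## 5 Theoretical Analysis

We first bound the cost of LoopRelax and then show that no decoder improves on it. Proofs are in Appendix A.

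**Theorem 1 (Cost of LoopRelax).** *LoopRelax is lossless for every model. There is a universal constant $C$ such that, on every admissible model, it generates $n$ tokens in at most $R+Cn\sqrt\lambda\,\Psi_K$ expected calls of width $O(R^3\log 2R)$.*

**Theorem 2 (Lower Bound for All Decoders).** *Suppose $\Psi_K\ge24\sqrt\lambda$, and let $n$ be sufficiently large in terms of $R,K,M,\varphi$. For every width $W$ and every decoder that is lossless on admissible models, some admissible model requires at least*

$$n\sqrt\lambda\,\Psi_K/600$$

*expected calls. This model has a deterministic target, and its vocabulary size and dimension are polynomial in $n,W,M$.*

If $\Psi_K<24\sqrt\lambda$, Theorem 1 already gives $O(\log M)$ calls per token for large $n$. The two theorems therefore yield the characterization in the abstract, for every width large enough to run LoopRelax.

The extreme cache budgets have a simple description. Let $S$ be a random depth with $\Pr[S>r]=\varphi(r)$. Then $A=\mathbb ES$ and $H/2\le\mathbb E\sqrt S\le H$. Since $\varphi(r)\sqrt{r+1}\le H$, we have $A_1\le H^2$. We also have $\max\{1,A-1\}\le A_R\le A$. Hence

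$$\Psi_1=\Theta\big(\mathbb E\sqrt S\big),\qquad \Psi_R=\Theta\big(\sqrt{\mathbb ES}\big).$$

With one cache, each token pays the square root of its own settling depth. With a cache at every depth, the expectation moves inside the root. Treating tokens as separate trajectories can therefore underestimate the cost by a power of $R$.

**Proposition 3 (Forward Decoders).** *For every $K,n,W$, each lossless forward decoder needs at least $(nA-R)/2$ expected calls on some admissible model. A forward decoder achieves $R+O(nA)$ on all admissible models.*

## 6 Power-Law Envelopes

Let $\varphi(r)=\min\{1,\beta r^{-\alpha}\}$ for $1\le r<R$, with $\alpha,\beta$ fixed and $M$ polynomial in $R$. Splitting the sum defining $A_K$ at $r=K^{1/\alpha}$ gives the following orders for the number of calls per token.

| | $0<\alpha<\frac12$ | $\frac12<\alpha<1$ |
|---|---|---|
| LoopSpec's guarantee | $R^{1/(\alpha^2+\alpha+1)}$ | $R^{1/(\alpha^2+\alpha+1)}$ |
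| Best forward decoder, any $K$ | $R^{1-\alpha}$ | $R^{1-\alpha}$ |
| Best decoder, $K\ge R^\alpha$ | $R^{(1-\alpha)/2}\sqrt{\log R}$ | $R^{(1-\alpha)/2}\sqrt{\log R}$ |
| Best decoder, $K\le R^\alpha$ | $R^{1/2-\alpha}\sqrt{K\log R}$ | $K^{(1-\alpha)/(2\alpha)}\sqrt{\log R}$ |

The last entry is always an upper bound, and it is tight once $K^{(1-\alpha)/\alpha}$ exceeds a constant multiple of $\log R$. In that regime the cost is polynomial in the cache budget and almost independent of the number of loops.

**Scope.** These results count serial calls and do not predict wall-clock time, since the batches and constants are large. We do not claim that existing checkpoints satisfy (A1). For the envelope fitted by Cho et al. ($\alpha=1.03$, $\beta=0.175$, $R=32$), $A\approx1.7$, so our gains concern deeper and more slowly converging loops. Assumption (A2) excludes discontinuous readouts such as top-$p$ truncation, and Section 3.1 excludes reading a cache deeper than the current step. The hard models are abstract causal maps rather than trained networks, and the lower bounds do not cover drafters trained on the target.

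## 7 Conclusion

For convex Looped Transformers, we determined the worst-case number of batched calls per token for lossless black-box decoding, up to a constant factor and an additive logarithm. When early predictions converge slowly, guessing hidden states improves polynomially on every forward pipeline. The remaining cost is set jointly by the TV envelope and the number of cached depths.

## Appendix A. Proofs

Constants in $O(\cdot)$ are universal. We use the following fact (Nesterov, 2004, Theorem 2.1.5). If $F$ is convex with 1-Lipschitz gradient, then

$$\tfrac12\|\nabla F(x)-\nabla F(y)\|^2\le F(x)-F(y)-\langle\nabla F(y),x-y\rangle\le\tfrac12\|x-y\|^2. \tag{2}$$

### A.1 Proof of Theorem 1

We analyze one depth of a relaxation, then the two solvers, and finally the token pipeline.

Fix a position $i$. From now on, $z_r,\bar z_r,y_r,u_r$ denote *errors*, obtained by subtracting the true state $h_i^r$. For $r<b$, let $f$ be the energy at step $r$ in the true context, and put

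$$F_r(v)=f(h_i^r+v)-f(h_i^r)-\langle\nabla f(h_i^r),v\rangle.$$

Put $F_b=0$. Each $F_r$ is nonnegative and satisfies (2), with $F_r(0)=0$ and $\nabla F_r(0)=0$. With $y_r=(1-\tau)\bar z_r+\tau z_r$, define

$$G_r=\nabla F_r(y_r),\qquad V_r=\|z_r^+-G_r\|^2,\qquad E_r=\tfrac2\tau F_r(\bar z_r)+\chi\|z_r\|^2,$$

where $\chi=\tau+2\tau^2+2\tau^3\in[\tau,2\tau]$.

**Lemma 4.** $E_r^++V_r\le(1-\tau)E_r+(1+2\tau^2)\|u_r\|^2$.

*Proof.* Drop the subscript and let $\Delta=z^+-z$, so that $\bar z^+-y=\tau\Delta$. By (2),

$$\begin{aligned}F(\bar z^+)&\le(1-\tau)\big[F(y)+\langle G,\bar z-y\rangle\big]+\tau\big[F(y)-\langle G,y\rangle+\langle G,z^+\rangle\big]+\tfrac{\tau^2}2\|\Delta\|^2\\&\le(1-\tau)F(\bar z)+\tau\big[\langle G,z^+\rangle-\tfrac12\|G\|^2\big]+\tfrac{\tau^2}2\|\Delta\|^2.\end{aligned}$$

The second line uses convexity and the left inequality of (2) at $x=0$. Since $2\langle G,z^+\rangle-\|G\|^2=\|z^+\|^2-V$, we obtain

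$$E^++V\le(1-\tau)\tfrac2\tau F(\bar z)+(1+\chi)\big(\|z^+\|^2+\tau\|\Delta\|^2\big).$$

By (1), $u=z^++\tau\Delta$. Together with $z=z^+-\Delta$, this gives

$$\|u\|^2+\tau\|z\|^2=(1+\tau)\big(\|z^+\|^2+\tau\|\Delta\|^2\big).$$

The claim follows from $1+\chi=(1+\tau)(1+2\tau^2)$ and $\tau(1+2\tau^2)=\chi-2\tau^2\le(1-\tau)\chi$. ∎

Let $\omega=(1+\tau^2)(1+2\tau^2)\le e^{3\tau^2}$. For $a<s\le b$, define $\mathcal E_{i,s}=\sum_{r=a}^s\omega^{a-r}E_r$. Set $\mathcal E_{i,s}=0$ if $s\le a$ or if position $i$ is not participating. By (A2), initially $\mathcal E_{i,s}\le2(R+1)M^3\le M^5$. For a participating position, $s>a$ and $a\le r\le s$, we have

$$\|z_r\|^2\le M\omega^{r-a}\mathcal E_{i,s}. \tag{3}$$

**Lemma 5.** *If all input estimates have squared error at most $\varepsilon$, then for $a<s\le b$,*

$$\mathcal E_{i,s}^+\le(1-\tau)\mathcal E_{i,s}+M^6\Big(\varepsilon+\max_{i'<i}\mathcal E_{i',\kappa(s-1)}\Big).$$

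*Proof.* By (1), $u_{r+1}=z_r^+-G_r-e_r$, where $e_r$ is the block's output in the true context minus its output in $\hat c_r$. Hence

$$\|u_{r+1}\|^2\le(1+\tau^2)\big(V_r+\tau^{-2}\|e_r\|^2\big),\qquad \|u_a\|^2\le\varepsilon.$$

Substitute these bounds into Lemma 4, multiply by $\omega^{a-r}$, and sum. The terms $V_r$ telescope, leaving

$$\mathcal E_{i,s}^+\le(1-\tau)\mathcal E_{i,s}+2\varepsilon+\tau^{-2}\sum_{r=a}^{s-1}\omega^{a-r}\|e_r\|^2.$$

In this sum $\kappa(r)\le\min\{r,\kappa(s-1)\}$. By (A2) and (3), each summand is at most $M^2\big(\varepsilon+M\max_{i'<i}\mathcal E_{i',\kappa(s-1)}\big)$. There are at most $M$ summands, and $\tau^{-2}\le M^2$. ∎

The forcing term involves both an earlier position and a strictly smaller cached depth. The next two lemmas use these facts separately. Write $\theta=1-\tau/2$.

**Lemma 6 (Staggered Solver).** *Suppose $\tau=\sqrt{\lambda/A_K}\le1/4$. A branch that is unfinished at age $L+\lfloor6\tau r\rfloor$ then satisfies $\|z_r\|^2\le M^{-4}$.*

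*Proof.* Here $a=0$ and $\varepsilon=0$, and $\tau\ge1/M$ because $A_K\le M$. We show by induction over calls that a branch of age $t$ has $\mathcal E_{i,R}\le M^5\theta^t$. Its participating ancestors have age at least $t+L$, and $\theta^L\le M^{-10}$. Lemma 5 therefore gives

$$\mathcal E_{i,R}^+\le(1-\tau+M^{-4})M^5\theta^t\le M^5\theta^{t+1}.$$

By (3), $\|z_r\|^2\le M^6e^{3\tau^2r-\tau t/2}$. This is at most $M^{-4}$ once $t\ge20\lambda/\tau+6\tau r$. ∎

**Lemma 7 (Cache-Limited Solver).** *Let $r_{-1}=0$ and $\nu_l=1+|\mathcal K\cap(r_{l-1},r_l)|$. With the parameters below, the cache-limited solver estimates $h_i^{r_j}$ with squared error at most $M^{-4}$ in $O\big(\sqrt\lambda\sum_{l\le j}\sqrt{2^l\nu_l}\big)$ calls.*

*Proof.* First consider one window $[a,b]$ in which all positions start together, and let $\nu(s)=1+|\mathcal K\cap(a,s)|$. We claim that after $t$ calls,

$$\mathcal E_{i,s}\le M^{8\nu(s)}(\theta^t+\varepsilon).$$

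This holds at $t=0$. In Lemma 5, either $\kappa(s-1)\le a$ and the maximum vanishes, or $\nu(\kappa(s-1))=\nu(s)-1$. By induction, the forcing term is at most $2M^{-2}M^{8\nu(s)}(\theta^t+\varepsilon)$. Since $2M^{-2}\le\tau/2$, the claim follows. By (3), every squared error in the window is then at most

$$M^{9\nu(b)}e^{3\tau^2(b-a)}\big(e^{-\tau t/2}+\varepsilon\big). \tag{4}$$

Now set $P_{j+1}=0$ and, for $l=j,\dots,0$,

$$P_l=14\lambda\nu_l+\tfrac32P_{l+1},\qquad \tau_l=\sqrt{P_l/(6\cdot2^l)}.$$

The numbers $\tau_l$ decrease in $l$ and are at least $1/M$. Window $l$, which is $[r_{l-1},r_l]$, has length at most $2^l$.

The windows with $\tau_l>1/4$ come first. We compute each of them exactly by the ordinary recurrence, in at most $2^l=O(\sqrt{2^lP_l})$ calls. On every other window we run the relaxation with parameter $\tau_l$ for $\lceil3P_l/\tau_l\rceil=O(\sqrt{2^lP_l})$ calls.

After window $l$, all estimates have squared error at most $M^{-4}e^{-3P_{l+1}/2}$. Indeed, by induction the inputs satisfy $\varepsilon\le e^{-3P_l/2}$, so (4) is at most

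$$2M^{9\nu_l}e^{-P_l}=2M^{-5\nu_l}e^{-3P_{l+1}/2}.$$

Finally, $P_l=14\lambda\sum_{k=l}^j(3/2)^{k-l}\nu_k$, and hence

$$\sum_{l\le j}\sqrt{2^lP_l}\le\sqrt{14\lambda}\sum_{k\le j}\sqrt{2^k\nu_k}\sum_{l\le k}(3/4)^{(k-l)/2}.$$

The inner sum is bounded by a constant. ∎

By (A2), squared error $M^{-4}$ gives TV error at most $1/M\le1/R$, as Section 4.2 requires.

**Lemma 8 (Token Pipeline).** *The pipeline is lossless for every model. On admissible models, its expected number of calls is at most*

$$R+n\Big(L+8+2\sum_{j\ge1}b_j\varphi(2^{j-1})\Big).$$

*Proof.* Index independent sampling coins by position and creation time. Let $t_i$ be the creation time of the last branch created at position $i$, so $t_1=0$. Condition on all coins of earlier positions. This fixes $t_i$, the prefix and every $q_j$ of that branch, since no branch reads its descendants. The branch's own coins remain fresh.

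By the update rule, its token has the successive laws $q_0,q_1,\dots,p_R$. This proves losslessness. Revision $j$ causes a replacement with conditional probability $\mathrm{TV}(q_{j-1},q_j)$. By (A4) and the monotonicity of $\varphi$, the expectation of this quantity, averaged over positions, is at most $2\varphi(2^{j-1})+2/R$. Verification causes a replacement with probability at most $1/R$.

The gap $t_{i+1}-t_i$ is the age at which the token was last drawn or replaced. Thus

$$t_{i+1}-t_i\le L+b_0+\sum_{j\ge1}b_j\mathbf 1[\text{revision }j\text{ replaces}]+R\,\mathbf 1[\text{verification replaces}].$$

The total number of calls is $t_n+R$. Sum over $i$, using $b_0\le1$ and $\sum_{j\ge1}b_j\le3R$. ∎

*Proof of Theorem 1.* Write $\varphi_j=\varphi(2^{j-1})$. Call $j\ge1$ *frequent* if $\varphi_j\ge1/K$, and *rare* otherwise. The interval $(2^{j-2},2^{j-1}]$ contains at least $2^{j-2}$ integers $r$. Each has $\varphi(r)\ge\varphi_j$ and $r+1\le2^j$. Consequently,

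$$\sum_{\text{frequent}}2^j\varphi_j\le4A_K,\qquad K\sum_{\text{rare}}2^j\varphi_j^2\le4A_K,\qquad\sum_{j\ge1}2^{j/2}\varphi_j\le4H. \tag{5}$$

For frequent $j$, we have $b_j\le6\tau2^j$ with $\tau=\sqrt{\lambda/A_K}$. This follows from Lemma 6 if $\tau\le1/4$, and from $b_j\le2^j$ otherwise. In both cases, (5) gives

$$L+\sum_{\text{frequent}}b_j\varphi_j=O\big(\sqrt{\lambda A_K}\big).$$

For rare $j$, use Lemma 7. Put $K_l=\nu_l-1$, so that $\sum_lK_l\le K$. Then

$$\sum_{\text{rare}}b_j\varphi_j\le O(\sqrt\lambda)\sum_{d\ge0}2^{-d/2}\sum_{\text{rare }j\ge d}2^{j/2}\varphi_j\big(1+\sqrt{K_{j-d}}\big).$$

By Cauchy–Schwarz and (5), the inner sum is at most $4H+2\sqrt{A_K}$. Lemma 8 now gives the theorem. ∎

### A.2 Proof of Theorem 2

We construct one relay, show that a chain of relays must be followed serially, and then fit many relays under the envelope. Let $\mathbb B$ be the unit ball, $\Pi$ Euclidean projection, and $\eta=M^{-2}$.

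**The Relay.** The vocabulary is $\{0,\dots,N\}$. The state space is $\mathbb R^N\oplus\mathbb R^N$, with basis vectors $e_{0,\sigma}$ and $e_{1,\sigma}$. The map $\mathcal P$ sends a last token $\sigma\ge1$ to $e_{0,\sigma}$ and a last token $0$ to the zero vector. The block depends on *secrets* $\sigma_0,\dots,\sigma_Q\in\{1,\dots,N\}$, and $x_1=\sigma_0$.

Given positive integers $J,D$ with $J\lambda\le D\le R$, set

$$k=\Big\lceil\sqrt{8D/(J\lambda)}\Big\rceil,\quad m=\Big\lfloor\frac D{Jk}\Big\rfloor,\quad d=mk,\quad\delta=\frac\pi{2k},\quad\rho=1-\frac2{k^2}.$$

We have $3\le k\le4\sqrt{D/(J\lambda)}$. Since $\lambda\ge4$, it follows that $k^2\le4M$ and $D/(Jk)\ge\frac14\sqrt{D\lambda/J}\ge1$. Therefore

$$Jm\ge\tfrac18\sqrt{DJ\lambda},\qquad\rho^d\ge e^{-4d/k^2}\ge M^{-1/2},\qquad\cos\delta-\rho\ge\frac1{2k^2}\ge M^{-3/2}. \tag{6}$$

A $(J,D)$-*relay* occupies $J$ consecutive positions. Each position is assigned consecutive secrets $\sigma_o,\dots,\sigma_{o+m}$, where $\sigma_o$ is the last secret of the preceding position, or $\sigma_0$ at position 1. We call a pair of consecutive secrets a *link*, so the relay has $Jm$ links.

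For one position, put $u_b=e_{b\bmod2,\,\sigma_{o+b}}$. For $s=bk+s'$ with $0\le b<m$ and $0\le s'<k$, define

$$w_s=\rho^s\big(\cos(s'\delta)\,u_b+\sin(s'\delta)\,u_{b+1}\big).$$

For $0\le s\le d-2$, define

$$v_s=w_s-w_{s+1},\qquad C_s=\operatorname{conv}\big(\{v_s\}\cup\eta\mathbb B\big),\qquad T_s(h)=h-\Pi_{C_s}(h).$$

The vector $v_s$ lies in the span of $u_b$ and $u_{b+1}$, so $T_s$ depends on only one link.

**Lemma 9.** *The map $T_s$ satisfies (A1), moves every point by at most 1, and sends $w_s$ to $w_{s+1}$. If $\langle v_s,h\rangle\le\eta\|h\|$, then $T_s(h)=h-\Pi_{\eta\mathbb B}(h)$.*

*Proof.* The projection $\Pi_{C_s}$ is 1-Lipschitz, and it is the gradient of the convex function $\max_{c\in C_s}\big(\langle c,h\rangle-\frac12\|c\|^2\big)$. This gives (A1).

By (6),

$$\langle w_{s+1},v_s\rangle=\|w_{s+1}\|\,\rho^s(\cos\delta-\rho)\ge\eta\|w_{s+1}\|.$$

Hence $\langle w_s-v_s,c-v_s\rangle\le0$ for all $c\in C_s$, which means $\Pi_{C_s}(w_s)=v_s$. The same inequality gives $\|v_s\|\le\|w_s\|\le1$, so $C_s\subseteq\mathbb B$.

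The last claim is immediate if $\|h\|\le\eta$. Otherwise let $h'=\eta h/\|h\|$. For $c\in C_s$, the product $\langle h-h',c-h'\rangle$ is a positive multiple of $\langle h,c\rangle-\eta\|h\|\le0$. Thus $\Pi_{C_s}(h)=h'$. ∎

Let $\mu=\rho^{d-1}\cos\delta\ge M^{-1/2}$. Define $Y(h)=\Pi_{\mathbb B}(h_{[m]}/\mu)\in\mathbb R^N$, where $h_{[m]}$ is the component of $h$ in summand $m\bmod2$. The map $Y$ is $\sqrt M$-Lipschitz and independent of the secrets. It sends $w_{d-1}$ to the basis vector indexed by $\sigma_{o+m}$.

Number the positions of the relay $\iota=0,\dots,J-1$. At position $\iota$, the block acts as follows.

- At step $\iota d-1$, if $\iota\ge1$, it adds $(Y(c),0)$ to the state, where $c$ is the cached state of the preceding position. We put depth $\iota d-1$ in $\mathcal K$.
- At step $\iota d+s$, for $0\le s\le d-2$, it applies $T_s$.
- At every other step it is the identity.

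The readout at the last position gives token $\sigma\ge1$ probability $Y(h)_\sigma^2$ and gives token $0$ the remaining mass. The other positions always output $0$. We place relays consecutively from position 1. Positions after the last relay have the identity block and always output $0$. Thus the readout uses the position index, which the upper bound also permits.

A translation is a gradient step on a linear function, so (A1) holds. Each step moves the state by at most 1, the block is $\sqrt M$-Lipschitz in its context, and the readout is $2\sqrt M$-Lipschitz into TV. Hence (A2) holds.

By induction along the target sequence, position $\iota$ holds its $w_0$ at depth $\iota d$. It holds its $w_{d-1}$ from depth $(\iota+1)d-1$ onward. The last position therefore outputs the relay's last secret at every depth $r\ge Jd-1$, and in particular at every $r\ge D$. That token starts the next relay. A relay uses $J-1$ cached depths, and only its last position can have $p_r\ne p_R$.

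**Lemma 10.** *Suppose the relays have $Q\ge1$ links in total, $N\ge10WQ^2M^4$, and the secrets are independent and uniform. A decoder that always outputs the target sequence makes at least $Q$ calls with probability at least $1/2$.*

*Proof.* Say that a query with state $h$ *names* $\sigma$ if $|\langle h,e_{b,\sigma}\rangle|>\eta\|h\|/2$ for some $b\in\{0,1\}$. A query names at most $4M^4$ symbols.

Let $\mathcal B^{[t]}$ be the block obtained by replacing $C_s$ with $\eta\mathbb B$ in every step belonging to a link $(\sigma_p,\sigma_{p+1})$ with $p\ge t$. It depends only on $\sigma_0,\dots,\sigma_t$. If a query names none of $\sigma_t,\dots,\sigma_Q$, then $\langle v_s,h\rangle\le\eta\|h\|$ for every replaced step. By Lemma 9, $\mathcal B^{[t]}$ and $\mathcal B$ agree on that query.

Consider a simulated run in which call $t$ is answered by $\mathcal B^{[t]}$, for $1\le t<Q$. The queries of call $t$ are independent of $\sigma_t,\dots,\sigma_Q$. They name one of these with probability at most $4WQM^4/N$. The real and simulated runs therefore agree through $Q-1$ calls, except with probability at most $4WQ^2M^4/N$.

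The simulated run is independent of $\sigma_Q$, so it outputs that token at the required position with probability at most $1/N$. The two probabilities sum to at most $1/2$. ∎

*Proof of Theorem 2.* For each level $\ell\ge1$, define

$$D_\ell=|\{r:\varphi(r)>2^{-\ell}\}|,\qquad \xi_\ell=D_\ell2^{-\ell}\min\{1,K2^{-\ell}\},\qquad Z=\sum_\ell\xi_\ell,$$

$$J_\ell=1+\Big\lfloor\frac{\xi_\ell\min\{2^\ell,K\}}{2Z}\Big\rfloor.$$

If $D_\ell\ge J_\ell\lambda$, use $\lfloor n2^{-\ell-1}\rfloor$ relays of type $(J_\ell,D_\ell)$. Otherwise skip the level. We check three constraints.

*Positions.* We have $\sum_\ell2^{-\ell}J_\ell\le3/2$, so the relays occupy at most $3n/4$ positions.

*Caches.* Relays of one level use the same cached depths. Hence $|\mathcal K|\le1+\sum_\ell(J_\ell-1)\le1+\lfloor K/2\rfloor\le K$.

*Envelope.* A relay of level $\ell$ can have $p_r\ne p_R$ only if $r<D_\ell$, that is, only if $2^{-\ell}<\varphi(r)$. Summing $n2^{-\ell-1}$ over these levels gives at most $n\varphi(r)$ positions.

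The model is thus admissible for every choice of secrets. It remains to count links. Each $r$ with $\varphi(r)>0$ satisfies $2^{-\ell}<\varphi(r)\le2^{1-\ell}$ for one $\ell$, and then $r<D_\ell$. It follows that

$$A_K\le4Z,\qquad H\le4\sum_\ell2^{-\ell}\sqrt{D_\ell}.$$

By the definition of $J_\ell$, the quantity $2^{-\ell}\sqrt{D_\ell J_\ell}$ is at least $2^{-\ell}\sqrt{D_\ell}$ and at least $\xi_\ell/\sqrt{2Z}$. Hence

$$\sum_\ell2^{-\ell}\sqrt{D_\ell J_\ell}\ge\max\Big\{\frac H4,\sqrt{\frac{A_K}8}\Big\}\ge\frac{\Psi_K}8.$$

By (6), a relay of level $\ell$ has at least $\frac18\big(\sqrt{D_\ell J_\ell\lambda}-J_\ell\lambda\big)$ links. This expression is negative for skipped levels. Each relay has at most $R$ links, so dominated convergence gives

$$\lim_{n\to\infty}\frac Qn\ge\frac1{16}\Big(\frac{\sqrt\lambda\,\Psi_K}8-\frac{3\lambda}2\Big)\ge\frac{\sqrt\lambda\,\Psi_K}{256},$$

where the last step uses $\Psi_K\ge24\sqrt\lambda$. By Lemma 10, some choice of secrets forces at least $Q/2$ expected calls. For large $n$ this is at least $n\sqrt\lambda\,\Psi_K/600$. Since $Q\le nR$, we can take $N$ polynomial in $n,W,M$. ∎

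**Remark.** When every depth is cached, as in LoopSpec's models, the depth embedding is unnecessary. Let a prompt position start at zero and add a fixed unit vector at each step. Other positions read the depth from its state and interpolate linearly between the maps $\mathcal B_r$. This preserves (A1), increases the context Lipschitz constant by at most 2, and leaves Lemma 10 unchanged.

### A.3 Proof of Proposition 3

For the upper bound, omit both solvers and apply Lemma 8 with $L=1$ and $b_j=r_j$. As in (5), $\sum_{j\ge1}2^j\varphi(2^{j-1})\le4A$.

For the lower bound, let $S_i=|\{r:n\varphi(r)\ge i\}|\ge1$ and $t_i=S_1+\dots+S_i$, with $t_0=0$. Exactly $\lfloor n\varphi(r)\rfloor$ positions have $S_i>r$, so $t_n\ge nA-R$.

Make each position a relay with $J=m=1$ and $k=d=2$. Then $\rho=1/2$ and $\delta=\pi/4$, so the bounds $\rho^d\ge M^{-1/2}$ and $\cos\delta-\rho\ge M^{-3/2}$ still hold, and so does Lemma 9. Delay the single map $T_0$ of position $i$ to step $S_i-1$. Position $i$ then outputs $\sigma_i$ from depth $S_i$ onward, and the model is admissible with $\mathcal K=\{0\}$.

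Take uniform secrets. In a simulated run, answer call $t<t_n$ by $\mathcal B^{[p]}$, where $p=\max\{i:t_i\le t\}$. By Lemma 9, this answer can differ from the real one only for a query at some position $i$ with $t<t_i$, at step $S_i-1$, whose prefix ends in $\sigma_{i-1}$.

A forward decoder must have started that prefix by call $t-S_i+1\le t_{i-1}$. This is impossible for $i=1$. For $i\ge2$, the simulated queries up to call $t_{i-1}$ are independent of $\sigma_{i-1}$. The two runs therefore differ with probability at most $Wt_n/N$.

The simulated run is independent of $\sigma_n$. Taking $N\ge2(Wt_n+1)$ shows that a lossless forward decoder makes at least $t_n$ calls with probability at least $1/2$. Some choice of secrets therefore forces at least $(nA-R)/2$ expected calls. ∎
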